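\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\UN}{\mathcal U_N}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ch}{A_{\mathrm{Ch}}}

\begin{document}

\title{On compression in generalized Walsh bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dutkay, Picioroaga and Silvestrov asked which $N\times N$ unitary matrix $A$ generates a generalized Walsh basis that compresses a prescribed signal well. We answer this asymptotically for two classes of signals. For an analytic signal, the error with $M$ coefficients is at most $\exp(-(\kappa(A)+o(1))\log^2M)$. The constant $\kappa(A)$ is explicit, and it is sharp for each such signal that is not entire of order zero. Its maximum, $3N\log N/(2\pi^2(N-1))$, is attained only by the discrete Chebyshev matrix, up to the order and phases of the rows. If the signal has a meromorphic continuation with a pole, then no Kronecker product of $N\times N$ unitary matrices gives a larger constant, even when every factor depends on the signal and on $M$. For piecewise smooth signals with a jump and simply normal breakpoints, we find the exact polynomial rate for every $A$, and the asymptotics of the best exponent as $N\to\infty$.
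\end{abstract}

\maketitle \tableofcontents

\section{Introduction}

The Walsh functions are step functions which form an orthonormal basis (ONB) of $L^2[0,1]$ and admit a fast transform. Chrestenson \cite{Chr} extended them from base $2$ to any base $N$. Dutkay, Picioroaga and Song \cite{DPSo} used representations of the Cuntz algebra to obtain a much larger family, with one ONB for each $N\times N$ unitary matrix with constant first row. In \cite{DPSi}, Dutkay, Picioroaga and Silvestrov tested these bases on a compression scheme which keeps the $M$ largest coefficients. The outcome depended on the matrix, and they closed by asking which matrix is efficient for a prescribed signal. We study how far the choice of the matrix can improve this scheme as $M\to\infty$.

Upper bounds for the Walsh and Chrestenson coefficients of smooth functions are well developed, mostly for numerical integration, see \cite{Dic}, \cite{Yos}, \cite{Suz}, and also \cite{DNP}. The closest work is that of Pan and Owen \cite{PO}. By counting partitions into distinct parts, they obtain for a class of analytic integrands a randomized $M$-point rule with error $O(M^{-c\log M})$, for any $c<3\log2/\pi^2$. Our upper bound for analytic signals follows their method, and for $N=2$ it should be regarded as known. Our contribution consists of the lower bounds, which hold for individual signals and uniformly in the matrix, and of the resulting optimization over all matrices. Orthogonal polynomials have been used for compression in other constructions, e.g.\ \cite{Alp}, \cite{MOL}.

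In Section \ref{s2} we write the coefficients as finite differences and attach to each matrix $A$ a constant $\kappa(A)$, determined by the vanishing moments of its rows. It is largest for the discrete Chebyshev matrix, where it equals
\begin{equation}\label{kN}
\kappa_N=\frac{3N\log N}{2\pi^2(N-1)}.
\end{equation}
In Section \ref{s3} we show that, for each analytic signal which is not entire of order zero, $\kappa(A)$ is the best constant in the error bound $\exp(-(\kappa+o(1))\log^2M)$. For these signals, $\kappa_N$ cannot be exceeded by changing $A$ with $M$. In Section \ref{s4} we allow a different unitary matrix for every digit, with no condition on the first row. For signals whose continuation has a pole, the best constant is still $\kappa_N$. In Section \ref{s5} we treat piecewise smooth signals with a jump, assuming that the breakpoints are simply normal in base $N$. The error is then $M^{-\gamma(A)+o(1)}$ with an explicit $\gamma(A)$. Hadamard matrices are the worst, and the best exponent is asymptotic to $\log N/(2\log\log N)$. In Section \ref{s6} we evaluate these constants for matrices from \cite{DPSi}.

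We now recall the bases and define the errors. Fix $N\geq2$, and let $\UN$ be the set of unitary matrices $A=(a_{ik})_{i,k=0}^{N-1}$ with $a_{0k}=1/\sqrt N$ for all $k$. For $x=\sum_{j\geq1}x_jN^{-j}$ and $n=\sum_{j\geq1}n_jN^{j-1}$, written in base $N$, put
$$W_n^A(x)=\prod_{j\geq1}\sqrt N\,a_{n_jx_j}.$$

\begin{theorem}[\cite{DPSo}, \cite{DPSi}]
For $A\in\UN$, the functions $W_n^A$, $n\geq0$, form an ONB of $L^2[0,1]$.
\end{theorem}

Let $\sigma_M(f,A)$ be the $L^2$ distance from $f$ to the linear combinations of at most $M$ of these functions. This is the error made by keeping the $M$ largest coefficients. Let
$$\sigma_M(f)=\inf_{A\in\UN}\sigma_M(f,A).$$
More generally, for any $N\times N$ unitary matrices $A_1,\dots,A_p$, the rows of $A_1\otimes\dots\otimes A_p$ give the orthonormal step functions
\begin{equation}\label{prod}
\prod_{j=1}^p\sqrt N\,(A_j)_{n_jx_j},\quad(n_1,\dots,n_p\in\{0,\dots,N-1\}).
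\end{equation}
Let $\tau_M(f)$ be the infimum, over all $p$ and $A_1,\dots,A_p$, of the distance from $f$ to the linear combinations of at most $M$ functions \eqref{prod}. We may always increase $p$ by appending matrices from $\UN$. Clearly
$$\tau_M(f)\leq\sigma_M(f)\leq\sigma_M(f,A).$$
Logarithms are natural. A function is called analytic if it is holomorphic in a neighborhood of $[0,1]$, and $\|\cdot\|_\infty$ is the maximum norm on $[0,1]$.

\section{Generalized Walsh coefficients and finite differences}\label{s2}

\begin{definition}
The {\it polynomial of the row} $i$ of a unitary matrix $A$ is
$$\frac1{\sqrt N}\sum_{k=0}^{N-1}\overline{a_{ik}}(1+z)^k=\sum_{\alpha=0}^{N-1}b_{i\alpha}z^\alpha.$$
Let $d_i$ be the least $\alpha$ with $b_{i\alpha}\neq0$. This is the number of vanishing moments of the row. For $A\in\UN$ we have $d_0=0$ and $d_i\geq1$ for $i\geq1$.

For integers $\ell_0=0$ and $\ell_1,\dots,\ell_{N-1}\geq1$, put
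$$\varphi(u)=\log\sum_{i=0}^{N-1}e^{-u\ell_i},\qquad I(\ell_0,\dots,\ell_{N-1})=\int_0^\infty\varphi(u)\,du.$$
For $A\in\UN$ we define
\begin{equation}\label{kappa}
\kappa(A)=\frac{\log N}{4\,I(d_0,\dots,d_{N-1})}.
\end{equation}
The {\it discrete Chebyshev matrix} $\Ch\in\UN$ is the matrix whose rows are obtained by the Gram--Schmidt process from the vectors $(k^i)_{k=0}^{N-1}$, $i=0,\dots,N-1$.
\end{definition}

\begin{proposition}\label{cheb}
For $A\in\UN$ we have $\kappa(A)\leq\kappa_N$. Equality holds if and only if $A$ is obtained from $\Ch$ by permuting the last $N-1$ rows and multiplying them by unimodular constants.
\end{proposition}

\begin{proof}
Let $H_m\subset\mathbb C^N$ be the orthogonal complement of the polynomials of degree less than $m$. The rows with $d_i\geq m$ lie in $H_m$, so there are at most $N-m$ of them. If the rows are ordered by increasing $d_i$, this gives $d_i\leq i$. Hence
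$$I(d_0,\dots,d_{N-1})\geq\int_0^\infty\log\frac{1-e^{-Nu}}{1-e^{-u}}\,du=\frac{\pi^2}6\Big(1-\frac1N\Big),$$
with equality exactly when $d_i=i$ for all $i$. This holds for $\Ch$. Conversely, if it holds, then the rows $m,\dots,N-1$ span $H_m$ for each $m$. So the row $m$ lies in the line $H_m\ominus H_{m+1}$, which is spanned by the row $m$ of $\Ch$.
\end{proof}

The numbers $b_{id_i}$ can be arbitrarily small. For estimates which are uniform in the matrix we use the following substitute.

\begin{lemma}\label{pivot}
For every $N\times N$ unitary matrix, $|b_{i\alpha}|\leq2^N$ for all $i,\alpha$. There is a permutation $\pi$ such that $|b_{\pi(\alpha)\alpha}|\geq\beta_N$ for all $\alpha$, where $\beta_N\in(0,1)$ depends only on $N$.
\end{lemma}

\begin{proof}
We have $b_{i\alpha}=N^{-1/2}\sum_k\overline{a_{ik}}\binom k\alpha$. This gives the upper bound, and also $|\det(b_{i\alpha})|=N^{-N/2}$. One of the $N!$ products in the determinant has modulus at least $N^{-N/2}/N!$, so we can take $\beta_N=2^{-N^2}N^{-N/2}/N!$.
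\end{proof}

\medskip
{\bf Notations.} Write $\Delta_su(x)=u(x+s)-u(x)$. We regard the digits $x_j$ as independent uniform random variables. Let $J\geq0$ be an integer, let $h=N^{-J}$, and let $E$ be a finite set of positions $j>J$, each carrying a unitary matrix $A_j$. A {\it pattern} is a word $\nu\in\{0,\dots,N-1\}^E$. Given $\nu$, let $P_j(z)=\sum_\alpha b_j(\alpha)z^\alpha$ be the polynomial of the row $\nu_j$ of $A_j$, and put
$$T_\nu=\prod_{j\in E}P_j(\Delta_{N^{-j}}),\qquad \Pi_\nu=\prod_{j\in E}\max_\alpha|b_j(\alpha)|N^{-j\alpha}.$$
With $Y=\sum_{j\notin E}x_jN^{-j}$, the definition of $P_j$ gives
\begin{equation}\label{cond}
(T_\nu u)(Y)=\Ex\Big[u(x)\prod_{j\in E}\sqrt N\,\overline{(A_j)_{\nu_jx_j}}\ \Big|\ x_j,\ j\notin E\Big].
\end{equation}
For the classic Walsh system, differences are used in this way in \cite{Yos}.

For a smooth signal $f$ define
$$G_\nu(x)=\Ex\,(T_\nu f)(x+U),\qquad U=\sum_{j>J,\ j\notin E}x_jN^{-j},\qquad(0\leq x\leq1-h).$$
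The quotient $\Delta_su(x)/s$ is the average of $u'$ over $[x,x+s]$, and $\sum_{j>J}(N-1)N^{-j}=h$. Therefore, for $r\geq0$ and $0\leq x\leq1-(r+1)h$,
\begin{equation}\label{expand}
h^{-r}\Delta_h^rG_\nu(x)=\sum_{(\alpha_j)_{j\in E}}\Big(\prod_{j\in E}b_j(\alpha_j)N^{-j\alpha_j}\Big)\,\Ex f^{(r+\sum\alpha_j)}(x+U_\alpha),
\end{equation}
where each $U_\alpha$ is a random variable with values in $[0,(r+1)h]$.

\begin{lemma}\label{test}
Let $g$ be a linear combination of at most $M$ functions \eqref{prod}, with $p\geq\max E$. Every set of more than $M$ patterns contains a pattern $\nu$ such that
$$\|f-g\|_2\geq h^{1/2}\max_{0\leq m<N^J}|G_\nu(mh)|.$$
\end{lemma}

\begin{proof}
Choose $\nu$ different from $(n_j)_{j\in E}$ for every index used in $g$. By \eqref{cond} and the orthogonality of the rows, $(T_\nu g)(Y)=0$. By \eqref{cond} and the Cauchy--Schwarz inequality, $\|f-g\|_2^2\geq\Ex|(T_\nu f)(Y)|^2$. Now $Y=mh+U$, where $m$ is uniform in $\{0,\dots,N^J-1\}$ and independent of $U$. So the last expectation is at least $h\sum_m|G_\nu(mh)|^2$.
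\end{proof}

We also need to count words. The next lemma is a standard estimate of Hardy--Ramanujan type \cite{HR}. We prove it with independent random digits, as in \cite{Fri}.

\begin{lemma}\label{count}
Let $I=I(\ell_0,\dots,\ell_{N-1})$, and give a word $\nu$ the weight $w(\nu)=\sum_jj\,\ell_{\nu_j}$.
\begin{enumerate}
\item For $R>0$, at most $e^{2\sqrt IR}$ integers $n\geq0$ have a digit sequence of weight at most $R^2$.
\item For each $\eta>0$ there is $K\geq1$ such that, for large $R$, at least $e^{(2\sqrt I-\eta)R}$ words of length $\lfloor KR\rfloor$ have weight at most $R^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s=\sqrt I/R$. Since $\varphi$ decreases, the number in (1) is at most
$$e^{sR^2}\prod_{j\geq1}e^{\varphi(sj)}\leq e^{sR^2+I/s}=e^{2\sqrt IR}.$$

For (2), choose the digits $\nu_j$, $j\leq KR$, independently, with $\nu_j=i$ having probability $e^{-sj\ell_i-\varphi(sj)}$. By convergence of Riemann sums,
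$$\frac{\Ex w}{R^2}\longrightarrow\theta:=\frac1I\int_0^{K\sqrt I}-u\varphi'(u)\,du.$$
The same integral over $(0,\infty)$ equals $I$, so $\theta<1$ and $\theta\to1$ as $K\to\infty$. The variance of $w$ is $O(R^3)$. Hence, with probability at least $1/2$, we have $w=(\theta+o(1))R^2\leq R^2$. Each such word has probability
$$\exp\Big(-sw-\sum_{j\leq KR}\varphi(sj)\Big)=\exp\Big(-R\Big[\theta\sqrt I+\frac1{\sqrt I}\int_0^{K\sqrt I}\varphi+o(1)\Big]\Big).$$
For large $K$ and $R$ the bracket exceeds $2\sqrt I-\eta/2$, and (2) follows.
\end{proof}

\section{Compression of analytic signals}\label{s3}

By Lemma \ref{test}, a lower bound for the error follows if we can rule out cancellation in \eqref{expand}. A matrix adapted to $f$ can produce cancellation at some positions. The next lemma shows that, when one matrix is used at every position, it suffices to discard a small proportion of them.

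\begin{lemma}\label{newton}
Let $f$ be analytic, and let $\mathcal D$ be an infinite set of positive integers along which $\log\|f^{(D)}\|_\infty=o(D^2)$. Fix $K\geq1$ and $0<\delta<1$. For $D_0\in\mathcal D$ put
$$R=\frac{D_0}{2NK},\quad J=\lceil\delta R\rceil,\quad L=\lfloor KR\rfloor,\quad h=N^{-J}.$$
If $D_0$ is large enough, then for every unitary matrix $A$ there is a set $E\subset\{J+1,\dots,L\}$ with $|E|\geq L-4N^3J$ such that, taking $A_j=A$ for all $j$, every pattern $\nu$ on $E$ satisfies
$$h^{1/2}\max_{0\leq m<N^J}|G_\nu(mh)|\geq h^{7D_0}\,\Pi_\nu.$$
\end{lemma}

\begin{proof}
We first choose a derivative which controls its neighbors. Let $\Gamma=h^{-1/(2N)}$, and let $D_1$ maximize $\|f^{(D)}\|_\infty\Gamma^{-|D-D_0|}$ over $0\leq D\leq3D_0$. Put $F=\|f^{(D_1)}\|_\infty$. Then
\begin{equation}\label{lip}
F\geq\|f^{(D_0)}\|_\infty\Gamma^{|D_1-D_0|},\qquad\|f^{(D)}\|_\infty\leq F\,\Gamma^{|D-D_1|}\quad(0\leq D\leq3D_0).
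\end{equation}
Cauchy's estimates give $\log F\leq O(D_0\log D_0)$, and $\log\Gamma$ is of order $D_0$. The first inequality therefore implies $D_1=D_0+o(D_0)$ and $F\geq e^{-o(D_0^2)}$.

Call a position $j$ bad if, for some $i$ and some $\alpha\neq\alpha'$ with $b_{i\alpha}b_{i\alpha'}\neq0$, the ratio of $|b_{i\alpha}|N^{-j\alpha}$ to $|b_{i\alpha'}|N^{-j\alpha'}$ lies in $[h,1/h]$. Each triple $(i,\alpha,\alpha')$ makes at most $2J+1$ positions bad. Let $E$ consist of the positions in $\{J+1,\dots,L\}$ which are not bad. It has the required size.

Fix a pattern $\nu$. For $j\in E$, let $\alpha_j^*$ maximize $|b_j(\alpha)|N^{-j\alpha}$. Every other $\alpha$ gives at most $h$ times the maximum. Since $\sum\alpha_j^*\leq NL\leq D_0/2$, the integer $r=D_1-\sum\alpha_j^*$ is nonnegative, and all derivatives in \eqref{expand} have order at most $3D_0$. As $h$ is exponentially small in $D_0$, we can choose a multiple $x$ of $h$ such that $[x,x+(r+1)h]$ lies in $[0,1]$ and contains a point where $|f^{(D_1)}|=F$.

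By \eqref{lip}, the term $(\alpha_j^*)$ of \eqref{expand} has modulus at least
$$\Pi_\nu F\,(1-(r+1)h\Gamma)=(1-o(1))\,\Pi_\nu F.$$
In any other term, each position with $\alpha_j\neq\alpha_j^*$ contributes a relative factor of at most $h\Gamma^N=h^{1/2}$, again by \eqref{lip}. So the other terms sum to at most
$$\Pi_\nu F\,\big((1+Nh^{1/2})^L-1\big)=o(1)\,\Pi_\nu F.$$
Both estimates are uniform in $A$ and $\nu$. Thus $|\Delta_h^rG_\nu(x)|\geq h^r\Pi_\nu F/2$, and one of the values $G_\nu(x),\dots,G_\nu(x+rh)$ has modulus at least $(h/2)^r\Pi_\nu F/2$. Finally, $(h/2)^r\geq h^{6D_0}$ and $h^{1/2}F/2\geq h^{D_0}$ for large $D_0$.
\end{proof}

\begin{theorem}\label{analytic}
Let $f$ be analytic, and suppose that $f$ is not the restriction of an entire function of order zero (in particular, not a polynomial). Then, for every $A\in\UN$,
\begin{equation}\label{fixed}
\limsup_{M\to\infty}\frac{\log\sigma_M(f,A)}{\log^2M}=-\kappa(A),
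\end{equation}
and
\begin{equation}\label{best}
\limsup_{M\to\infty}\frac{\log\sigma_M(f)}{\log^2M}=-\kappa_N.
\end{equation}
If $\log\|f^{(D)}\|_\infty=o(D^2)$ as $D\to\infty$, then both upper limits are limits.
\end{theorem}

\begin{proof}
{\it Upper bounds.} Here we use only that $f$ is analytic. Apply Lemma \ref{count} with $\ell_i=d_i$. Let $n$ have weight $w$ and $k$ nonzero digits, so that $k\leq\sqrt{2w}$. Take $J=0$, let $E$ be the set of positions of these digits, and let $\nu=(n_j)_{j\in E}$. By \eqref{cond}, $\ip f{W_n^A}=G_\nu(0)$. By \eqref{expand}, Lemma \ref{pivot} and Cauchy's estimates,
$$|\ip f{W_n^A}|\leq(N2^N)^kN^{-w}\max_{D\leq Nk}\|f^{(D)}\|_\infty\leq N^{-w+o(w)}.$$
Put $R=\log M/(2\sqrt I)$ and keep the indices of weight at most $R^2$. There are at most $M$ of them, and
$$\sigma_M(f,A)^2\leq\sum_{w>R^2}e^{2\sqrt{Iw}}N^{-2w+o(w)}\leq N^{-(2-o(1))R^2}.$$
This is the upper bound in \eqref{fixed}. Taking $A=\Ch$ gives the one in \eqref{best}.

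{\it Lower bounds.} There is a set $\mathcal D$ as in Lemma \ref{newton}. Otherwise $\|f^{(D)}\|_\infty\leq e^{-\varepsilon D^2}$ for some $\varepsilon>0$ and all large $D$, and the Taylor series of $f$ defines an entire function of order zero.

Start with a fixed $A$ and $\ell_i=d_i$. Let $0<\eta<\sqrt I$, take $K$ from Lemma \ref{count}, and choose $\delta\in(0,1)$ with
$$4N^3\delta\log N<\eta,\qquad14NK\delta<\eta.$$
For large $D_0\in\mathcal D$, take $R,J,L,E$ from Lemma \ref{newton}, and put $M=\lfloor e^{(2\sqrt I-2\eta)R}\rfloor$. Restrict to $E$ the words from Lemma \ref{count}(2). At most $N^{4N^3J}$ words have the same restriction, so we obtain more than $M$ patterns. Each of them satisfies
\begin{equation}\label{Pi}
\Pi_\nu\geq\beta^LN^{-R^2},
\end{equation}
where $\beta=\min_i|b_{id_i}|\in(0,1]$. Also $h^{7D_0}=N^{-(14NK\delta+o(1))R^2}$. Lemmas \ref{test} and \ref{newton} now give $\sigma_M(f,A)\geq N^{-(1+\eta)R^2}$ for large $D_0$. Along these values of $M$,
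\begin{equation}\label{low}
\frac{\log\sigma_M(f,A)}{\log^2M}\geq-\frac{(1+\eta)\log N}{(2\sqrt I-2\eta)^2}-o(1).
\end{equation}
Letting $\eta\to0$ proves \eqref{fixed}.

For \eqref{best}, repeat the argument with $\ell_\alpha=\alpha$, and turn each word into a word of row indices by the permutation $\pi$ of Lemma \ref{pivot}. Then \eqref{Pi} holds with $\beta=\beta_N$, and $\log N/(4I)=\kappa_N$. Neither the values of $M$ nor the $o(1)$ in \eqref{low} depend on $A$, so we can take the infimum over $A$.

If $\mathcal D$ contains all large integers, then consecutive values of $\log M$ have ratio tending to $1$. Since the errors are nonincreasing in $M$, \eqref{low} then holds along all $M$.
\end{proof}

\begin{remark}
The last hypothesis of the theorem holds, for example, for $e^x$, $\sin x$, $\sqrt{1+x}$ and $x/(1+x)$. Note that the constants do not depend on $f$. By Proposition \ref{cheb}, the optimal matrix is the same for every signal covered by the theorem.
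\end{remark}

\section{Arbitrary Kronecker products}\label{s4}

The fast algorithm of \cite{DPSi} applies equally to $A_1\otimes\dots\otimes A_p$, and this freedom can be decisive. The function $e^x=\prod_j\exp(x_jN^{-j})$ is a uniform limit of multiples of single functions \eqref{prod}, so $\tau_1(e^x)=0$. We show that one isolated singularity prevents any gain in the constant. Since each factor can now be adapted to its position, Lemma \ref{newton} is not available. We use a contour integral instead.

\begin{theorem}\label{kron}
Let $\Omega\subset\mathbb C$ be a connected open set containing $[0,1]$, and let $z_0\in\Omega\setminus[0,1]$. Suppose $f$ is holomorphic in $\Omega\setminus\{z_0\}$ and its singularity at $z_0$ is not removable. Then
$$\lim_{M\to\infty}\frac{\log\tau_M(f)}{\log^2M}=\lim_{M\to\infty}\frac{\log\sigma_M(f,\Ch)}{\log^2M}=-\kappa_N.$$
In particular, this holds for every rational function which is not a polynomial and has no pole in $[0,1]$.
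\end{theorem}

\begin{proof}
The upper bounds were proved in Theorem \ref{analytic}. For the lower bound, apply Lemma \ref{count} with $\ell_\alpha=\alpha$. Fix $0<\eta<\sqrt I$, the corresponding $K$, and $\delta\in(0,1)$ with $\delta\log N<\eta$. For large $M$ put
$$R=\frac{\log M}{2\sqrt I-2\eta},\quad J=\lceil\delta R\rceil,\quad L=\lfloor KR\rfloor,\quad E=\{J+1,\dots,L\}.$$
Let the $A_j$ be any unitary matrices. We claim that every pattern satisfies
\begin{equation}\label{claim}
\max_{0\leq m<N^J}|G_\nu(mh)|\geq\Pi_\nu\,e^{-CR\log R}.
\end{equation}
Here and below, the constants $C$ and the threshold for $M$ do not depend on the matrices or on $\nu$.

Choose a circle $\mathcal C$ centered at $z_0$ whose closed disc lies in $\Omega\setminus[0,1]$. Choose a connected open set $V\supset[0,1]\cup\mathcal C$ with compact closure in $\Omega\setminus\{z_0\}$. For large $M$, the formula \eqref{expand} with $r=0$ extends $G_\nu$ holomorphically to $V$. It has $N^{|E|}$ terms, with derivatives of order at most $NL$. By Cauchy's estimates,
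\begin{equation}\label{upV}
\sup_V|G_\nu|\leq\Pi_\nu\,e^{CR\log R}.
\end{equation}

Next we bound $G_\nu$ from below on $\mathcal C$. The entire function
$$\Phi(z)=\oint_{\mathcal C}f(\zeta)e^{-z\zeta}\,d\zeta$$
is not identically zero, because $f$ has a nonzero principal part at $z_0$. For small $t$, Cauchy's theorem gives $\oint_{\mathcal C}f(\zeta+t)e^{-z\zeta}d\zeta=e^{zt}\Phi(z)$. The function $G_\nu$ is a superposition of translates of $f$ by numbers $t\in[0,h]$. Hence
\begin{equation}\label{contour}
\oint_{\mathcal C}G_\nu(\zeta)e^{-z\zeta}\,d\zeta=\Phi(z)\,\Ex e^{zU}\prod_{j\in E}P_j\big(e^{zN^{-j}}-1\big).
\end{equation}

Fix $j$ and write $P_j(N^{-j}v)=a\prod_k(v-v_k)$, with $v=v(z)=N^j(e^{zN^{-j}}-1)$. For $z\in[0,1]$ we have $0\leq v<2$ and $v'\geq1$. If $|v_k|\geq4$, then $|v-v_k|\geq|v_k|/2$. In any case $|v(z)-v_k|\geq|z-z_k|$, where $z_k\in[0,1]$ minimizes $|v(z)-\operatorname{Re}v_k|$. Thus
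$$\int_0^1\log|v(z)-v_k|\,dz\geq\log\max(1,|v_k|)-C.$$
The coefficients of $a\prod_k(v-v_k)$ have modulus at most $2^N|a|\prod_k\max(1,|v_k|)$. Therefore
$$\int_0^1\log\big|P_j\big(e^{zN^{-j}}-1\big)\big|\,dz\geq\log\max_\alpha|b_j(\alpha)|N^{-j\alpha}-C.$$
Also $\Ex e^{zU}\geq1$ on $[0,1]$, and $\int_0^1\log|\Phi|>-\infty$. Integrating the logarithm of the modulus of \eqref{contour} over $z\in[0,1]$, we get
\begin{equation}\label{lowC}
\max_{\mathcal C}|G_\nu|\geq\Pi_\nu\,e^{-CR}.
\end{equation}

We transfer this bound to the interval. By the two-constants theorem \cite[Section 4.3]{Ran}, there is $\theta\in(0,1)$, depending only on $V$ and $\mathcal C$, such that every bounded holomorphic function $G$ on $V$ satisfies
$$\max_{\mathcal C}|G|\leq\Big(\max_{[0,1/2]}|G|\Big)^\theta\Big(\sup_V|G|\Big)^{1-\theta}.$$
By \eqref{upV} and \eqref{lowC}, there is $y\in[0,1/2]$ with $|G_\nu(y)|\geq\Pi_\nu e^{-CR\log R}$.

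To pass to the grid, write $y=(m+s)h$ with $m$ an integer and $0\leq s<1$. Apply Newton's interpolation formula at the $r=\lfloor R\rfloor$ points $mh,\dots,(m+r-1)h$. Since $|\binom sk|\leq1$ for all $k$, it gives
$$|G_\nu(y)|\leq2^r\max_{0\leq m'<N^J}|G_\nu(m'h)|+h^r\|G_\nu^{(r)}\|_\infty.$$
By \eqref{upV} and Cauchy's estimates, $\|G_\nu^{(r)}\|_\infty\leq\Pi_\nu e^{CR\log R}$, while $h^r\leq N^{-\delta R(R-1)}$. So the last term is at most $|G_\nu(y)|/2$ for large $M$. This proves \eqref{claim}.

Finally, restrict the words from Lemma \ref{count}(2) to $E$, and at each position $j$ apply the permutation which Lemma \ref{pivot} gives for $A_j$. We obtain at least $e^{(2\sqrt I-\eta)R}N^{-J}>M$ patterns, each with $\Pi_\nu\geq\beta_N^LN^{-R^2}$. By Lemma \ref{test} and \eqref{claim},
$$\tau_M(f)\geq N^{-R^2}e^{-CR\log R}.$$
Take logarithms, divide by $\log^2M$, and let $M\to\infty$ and then $\eta\to0$.
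\end{proof}

\section{Compression of signals with jumps}\label{s5}

For a signal with a jump, the rate depends on the sizes of the entries in the columns of $A$.

\begin{definition}
For $A\in\UN$ put $Z_k(q)=\sum_i|a_{ik}|^q$. Let $q(A)$ be the positive solution of
\begin{equation}\label{q}
\frac1N\sum_{k=0}^{N-1}\log Z_k(q)=\frac q2\log N,
\end{equation}
and let
$$\gamma(A)=\frac1{q(A)}-\frac12,\qquad\gamma_N=\sup_{A\in\UN}\gamma(A).$$
\end{definition}

The left side of \eqref{q} decreases with $q$. Every column has an entry of modulus at least $N^{-1/2}$ below the first row, so $Z_k(q)\geq2N^{-q/2}$. Also $Z_k(1)\leq\sqrt N$, with equality exactly when all entries of the column have the same modulus. Thus $q(A)$ is well defined and
\begin{equation}\label{qrange}
\frac{\log2}{\log N}\leq q(A)\leq1.
\end{equation}
In particular $\gamma(A)\geq1/2$, with equality if and only if $\sqrt NA$ is a complex Hadamard matrix.

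A point is {\it simply normal} in base $N$ if each digit occurs in it with frequency $1/N$. Almost every point has this property. We call $f$ {\it piecewise smooth} if finitely many breakpoints in $(0,1)$ divide $[0,1]$ into intervals on each of which $f$ agrees with a function in $C^\infty[0,1]$.

\begin{theorem}\label{jump}
Let $f$ be piecewise smooth, with all breakpoints simply normal in base $N$ and with at least one jump. Then, for every $A\in\UN$,
$$\lim_{M\to\infty}\frac{\log\sigma_M(f,A)}{\log M}=-\gamma(A),\qquad\lim_{M\to\infty}\frac{\log\sigma_M(f)}{\log M}=-\gamma_N.$$
\end{theorem}

\begin{proof}
We begin with two formulas. The polynomial of a row $i\neq0$ is divisible by $z$. So if $n_j\neq0$ for all $j\in E$, then \eqref{cond} and the Cauchy--Schwarz inequality give
\begin{equation}\label{smooth}
|\ip u{W_n^A}|\leq C^{|E|}N^{-\sum_{j\in E}j}\,\|u^{(|E|)}\|_\infty,
\end{equation}
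with $C$ depending only on $N$ (compare \cite{Dic}). Next, for a word $y=y_1\dots y_l$, put $f_y(x)=f(\sum_jy_jN^{-j}+N^{-l}x)$. If the digits of $n$ are $n_1,\dots,n_l$ followed by those of $\omega$, then
\begin{equation}\label{local}
\ip f{W_n^A}=N^{-l/2}\sum_y\overline{a_{n_1y_1}\cdots a_{n_ly_l}}\,\ip{f_y}{W_\omega^A}.
\end{equation}

{\it Upper bound.} Fix $q(A)<q<2$ and an integer $r>1/q$. Apply \eqref{smooth} to the $r$ largest positions $j_1>\dots>j_r$ of nonzero digits, or to all of them if there are fewer. The digits below $j_r$ can be chosen in at most $N^{j_r}\leq N^{(j_1+\dots+j_r)/r}$ ways. Summing geometric series, we find that the coefficients of $u$ have $\ell^q$ quasi-norm at most $C\|u\|_{C^r}$.

Split $[0,1]$, up to a null set, into the maximal $N$-adic intervals which contain no breakpoint. There are boundedly many of each length $N^{-l}$, and each shares its first $l-1$ digits with a breakpoint. By \eqref{local}, for the restriction of $f$ to such an interval, with digits $y$, the sum of the $q$-th powers of the moduli of the coefficients is at most
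$$C\prod_{j\leq l}N^{-q/2}Z_{y_j}(q).$$
This decays geometrically in $l$, by simple normality and because $q>q(A)$. So the coefficients of $f$ are in $\ell^q$. The $k$-th largest is then $O(k^{-1/q})$, and $\sigma_M(f,A)=O(M^{1/2-1/q})$.

{\it Lower bound.} It suffices to prove that $\sigma_M(f,A)\geq M^{-\gamma(A)-o(1)}$ uniformly in $A$. All constants and error terms below are independent of $A$. Restricting to an $N$-adic interval and rescaling sends each $W_n^A$ to a multiple of a single basis function. We may therefore assume that $f$ has just one breakpoint $t$, where it jumps.

Let $q=q(A)$, and for $n=n_1\dots n_l$ put $v_n=N^{-l/2}|a_{n_1t_1}\cdots a_{n_lt_l}|$. Since $1\leq Z_k(q)\leq N$, simple normality and \eqref{q} give $\sum_nv_n^q=e^{o(l)}$. Under the probability measure proportional to $v_n^q$, the variable $-\log v_n$ is a sum of $l$ independent variables. Each is at least $\frac12\log N$, and has bounded second moment by \eqref{qrange}. By simple normality the mean of the sum is $\lambda l+o(l)$, where $\lambda=\lambda(A)$ lies between $\frac12\log N$ and a constant $C_0$ depending only on $N$. By Chebyshev's inequality,
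\begin{equation}\label{many}
v_n=e^{-\lambda l+o(l)}\quad\text{for at least $e^{q\lambda l-o(l)}$ words $n$.}
\end{equation}

We show that these numbers give lower bounds for coefficients of $f$. Fix an integer $r$ with $r\log N>C_0$. Call $l$ admissible if $t_{l+r+1}\neq t_{l+r+2}$. By simple normality, the gaps between admissible values are $o(l)$. For admissible $l$, let $t'$ and $t''$ be the fractional parts of $N^lt$ and $N^{l+r}t$. Then $N^{-2}\leq t''\leq1-N^{-2}$. So the averages of $\chi_{[0,t'']}$ over the first and the last interval of length $1/N$ differ by at least $1/N$. The functions $W_1^A,\dots,W_{N-1}^A$ form an ONB of the mean zero functions of the first digit. Hence $|\int_0^{t''}W_i^A|\geq c>0$ for some $i\in\{1,\dots,N-1\}$.

Let $\omega$ have the nonzero digits $\omega_1,\dots,\omega_r,i$, where $|a_{\omega_jt_{l+j}}|\geq N^{-1/2}$ for $j\leq r$. Then $|\int_0^{t'}W_\omega^A|\geq cN^{-r}$. For $y=t_1\dots t_l$ we have
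$$f_y=f(t+)+(f(t-)-f(t+))\chi_{[0,t']}+O(N^{-l}),$$
so $|\ip{f_y}{W_\omega^A}|\geq c'>0$ for large $l$. For every other $y$, \eqref{smooth} gives $|\ip{f_y}{W_\omega^A}|\leq CN^{-lr}$. By \eqref{local}, the coefficient of $f$ whose index is $n$ followed by $\omega$ has modulus at least $c'v_n-CN^{-lr}$. For the words in \eqref{many} this is at least $e^{-\lambda l-o(l)}$.

Given $M$, choose an admissible $l=(1+o(1))\log M/(q\lambda)$ for which \eqref{many} gives at least $2M$ words. Then
$$\sigma_M(f,A)\geq\sqrt M\,e^{-\lambda l-o(l)}=M^{1/2-1/q-o(1)}.\qedhere$$
\end{proof}

It remains to estimate $\gamma_N$, that is, to see how sparse the columns of $A$ can be. Cheon and Shader \cite{CS} showed that an orthogonal matrix with a row free of zeros has at least about $N\log_2N$ nonzero entries. We need a statement which also controls their sizes. We group the columns by the arguments of their large entries; sign patterns are used in a similar way in \cite{NN}.

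\begin{lemma}\label{sparse}
Let $A\in\UN$, and let $S$ be a set of columns. Suppose that in each column of $S$ we can mark at most $s$ entries below the first row, so that the moduli of the unmarked entries below the first row sum to at most $\varepsilon$. Then
$$4^{-s}\,\frac{|S|}N\leq3\varepsilon+\frac1N.$$
\end{lemma}

\begin{proof}
We may assume that $\varepsilon\leq1$ and $S\neq\emptyset$. For each row $i\geq1$ choose one of the four closed quadrants of $\mathbb C$ at random. Let $X$ be the set of columns in $S$ whose marked entries all lie in the quadrants chosen for their rows. For some choice, $|X|\geq4^{-s}|S|$.

Consider the entries of row $i$ in the columns of $X$. Let $u_i$ be the sum of the marked ones, $y_i\leq1$ their $\ell^2$ norm, and $v_i$ the sum of the unmarked ones. Two numbers $z,z'$ in the same quadrant satisfy $\operatorname{Re}(z\overline{z'})\geq0$, so $|u_i|\geq y_i$. It follows that $|u_i+v_i|^2\geq y_i^2-2|v_i|$. Since $A$ is unitary,
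$$|X|=\|A\chi_X\|^2=\frac{|X|^2}N+\sum_{i\geq1}|u_i+v_i|^2\geq\frac{|X|^2}N+|X|\Big(1-\frac1N-\varepsilon^2\Big)-2\varepsilon|X|.$$
Hence $|X|/N\leq3\varepsilon+1/N$.
\end{proof}

\begin{theorem}\label{gammaN}
As $N\to\infty$,
$$\gamma_N=\frac{\log N}{2\,(\log\log N-\log\log\log N+O(1))}.$$
\end{theorem}

\begin{proof}
Write $q=q(A)$ and $\Lambda=N^{q/2}$. We show that $q\Lambda$ is bounded below by a positive absolute constant for every $A\in\UN$, and bounded above by an absolute constant for one $A\in\UN$. This suffices, because $u=\log\Lambda$ satisfies $ue^u=\frac12q\Lambda\log N$, and $\gamma(A)=\log N/(2u)-1/2$.

Suppose $q\Lambda\leq1/(8e)$. The numbers $Z_k(q)$ are at least $1$ and have geometric mean $\Lambda$. By Markov's inequality for $\log Z_k(q)$, the set $S$ of columns with $Z_k(q)\leq e\Lambda$ satisfies
$$|S|/N\geq1/(1+\log\Lambda)\geq1/\Lambda.$$
In each of these columns mark the $s=\lfloor1/(4q)\rfloor$ largest entries below the first row. If $\rho$ is the largest modulus of an unmarked entry below the first row, then $\rho^q\leq e\Lambda/(s+1)\leq1/2$. So these moduli sum to at most $\rho^{1-q}e\Lambda\leq2e\Lambda\,2^{-1/q}$. By \eqref{qrange}, $1/N\leq2^{-1/q}$. Lemma \ref{sparse} gives
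$$\Lambda^{-1}2^{-1/(2q)}\leq(6e\Lambda+1)\,2^{-1/q}.$$
Thus $2^{1/(2q)}\leq(6e+1)\Lambda^2\leq q^{-2}$, which forces $q\geq q_0$ for an absolute constant $q_0>0$. In all cases, $q\Lambda\geq\min(q_0,1/(8e))$.

For the other direction we use a Haar matrix. Split $\{0,\dots,N-1\}$ into two parts whose sizes differ by at most $1$, and repeat until only singletons remain. To each set which is split, attach a unit row which is supported on it, has sum zero, and is constant on each of the two parts. Together with the constant row, these rows form a matrix in $\UN$. A set of size $m$ gives entries of modulus at most $\sqrt{2/m}$, and its parts have size at most $2m/3$. Hence, for every $k$,
$$Z_k(q)\leq1+\sum_{j\geq0}(2/3)^{jq/2}\leq C/q,$$
and so $q\Lambda\leq C$.
\end{proof}

\section{The Chebyshev matrix vs.\ other generating matrices}\label{s6}

\begin{example}
The experiments in \cite{DPSi} use, among others, the classic Walsh matrix and the matrices
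$$B_3=\begin{pmatrix}\frac1{\sqrt3}&\frac1{\sqrt3}&\frac1{\sqrt3}\\[2pt]0&\frac1{\sqrt2}&-\frac1{\sqrt2}\\[2pt]-\frac2{\sqrt6}&\frac1{\sqrt6}&\frac1{\sqrt6}\end{pmatrix},\qquad
B_4=\begin{pmatrix}\frac12&\frac12&\frac12&\frac12\\[2pt]\frac1{\sqrt2}&-\frac1{\sqrt2}&0&0\\[2pt]0&0&\frac1{\sqrt2}&-\frac1{\sqrt2}\\[2pt]\frac12&\frac12&-\frac12&-\frac12\end{pmatrix}.$$
Formulas \eqref{kappa} and \eqref{q} give the following rounded values.
$$\begin{array}{l|c|c|c}
\text{matrix}&(d_i)&\kappa&\gamma\\\hline
\text{classic Walsh}&(0,1)&0.211&0.500\\
B_3&(0,1,1)&0.191&0.593\\
B_4&(0,1,1,1)&0.179&0.646\\
\Ch,\ N=3&(0,1,2)&0.250&0.593
\end{array}$$
Thus $B_3$ and $B_4$ are asymptotically better than the classic Walsh matrix on the signals of Theorem \ref{jump}, and worse on those of Theorem \ref{analytic}. Exchanging the first two columns of $B_3$ gives $\Ch$, up to the sign of a row, and this matrix is better on both classes.
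\end{example}

\begin{example}
The Fourier matrix, which generates the Chrestenson system, has $d_i=1$ for all $i\geq1$. Then
$$I=\int_0^\infty\log(1+(N-1)e^{-u})\,du\sim\tfrac12\log^2N.$$
So its constant $\kappa$ is asymptotic to $1/(2\log N)$ and tends to $0$, whereas $\kappa_N\sim3\log N/(2\pi^2)$. Its exponent $\gamma$ equals $1/2$ for every $N$.
\end{example}

For large $N$ we have used different matrices for the two classes of signals, which leaves a question. Is there a sequence of matrices $A^{(N)}\in\UN$ for which both $\kappa(A^{(N)})/\kappa_N$ and $\gamma(A^{(N)})/\gamma_N$ tend to $1$?

\begin{thebibliography}{DPSo14}

\bibitem[Alp93]{Alp} B.~K. Alpert, \emph{A class of bases in $L^2$ for the sparse representation of integral operators}, SIAM J. Math. Anal. 24 (1993).

\bibitem[Chr55]{Chr} H.~E. Chrestenson, \emph{A class of generalized Walsh functions}, Pacific J. Math. 5 (1955).

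\bibitem[CS00]{CS} G.-S. Cheon and B.~L. Shader, \emph{Sparse orthogonal matrices and the Haar wavelet}, Discrete Appl. Math. 101 (2000).

\bibitem[Dic09]{Dic} J. Dick, \emph{The decay of the Walsh coefficients of smooth functions}, Bull. Aust. Math. Soc. 80 (2009).

\bibitem[DNP26]{DNP} R. De Sousa, P. Nandi and F. Petruccione, \emph{From analytic structure to quantum complexity: Walsh--Pauli representations of continuum operators}, arXiv:2609.11350.

\bibitem[DPSi18]{DPSi} D.~E. Dutkay, G. Picioroaga and S. Silvestrov, \emph{On generalized Walsh bases}, arXiv:1803.00123.

\bibitem[DPSo14]{DPSo} D.~E. Dutkay, G. Picioroaga and M.-S. Song, \emph{Orthonormal bases generated by Cuntz algebras}, J. Math. Anal. Appl. 409 (2014).

\bibitem[Fri93]{Fri} B. Fristedt, \emph{The structure of random partitions of large integers}, Trans. Amer. Math. Soc. 337 (1993).

\bibitem[HR18]{HR} G.~H. Hardy and S. Ramanujan, \emph{Asymptotic formulae in combinatory analysis}, Proc. London Math. Soc. (2) 17 (1918).

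\bibitem[MOL01]{MOL} R. Mukundan, S.~H. Ong and P.~A. Lee, \emph{Image analysis by Tchebichef moments}, IEEE Trans. Image Process. 10 (2001).

\bibitem[NN12]{NN} J. Nelson and H.~L. Nguyen, \emph{Sparsity lower bounds for dimensionality reducing maps}, arXiv:1211.0995.

\bibitem[PO21]{PO} Z. Pan and A.~B. Owen, \emph{Super-polynomial accuracy of one dimensional randomized nets using the median-of-means}, arXiv:2111.12676.

\bibitem[Ran95]{Ran} T. Ransford, \emph{Potential theory in the complex plane}, Cambridge University Press, 1995.

\bibitem[Suz17]{Suz} K. Suzuki, \emph{Super-polynomial convergence and tractability of multivariate integration for infinitely times differentiable functions}, J. Complexity 39 (2017).

\bibitem[Yos17]{Yos} T. Yoshiki, \emph{Bounds on Walsh coefficients by dyadic difference and a new Koksma--Hlawka type inequality for quasi-Monte Carlo integration}, Hiroshima Math. J. 47 (2017).

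\end{thebibliography}
\end{document}
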